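# No efficient relaxation implies the 2-partition inequalities, assuming learning with errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique inequalities of the stable set polytope are hard to separate, but they are implied by a tractable relaxation, the theta body. Assuming that the learning with errors problem is hard, we prove that no such relaxation exists for the 2-partition inequalities of the clique partitioning polytope. No class of valid inequalities that implies them can be separated in polynomial time. No graph parameter computable in polynomial time lies between the largest number of edges of a clique partition and the bound given by these inequalities. Under the same assumption, both conclusions hold for the odd clique inequalities of max-cut, and the first holds for hypermetric, Boolean quadric clique and reinforced fence inequalities.

*Keywords:* Polyhedral combinatorics; Clique partitioning; Separation; Max-cut; Lattice problems

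## 1. Introduction

A class of facets that is hard to separate may still be usable in polynomial time, because a larger class can be easier. The best known example is the theta function of Lovász [17]. It can be computed efficiently to any precision, although it lies between two NP-hard quantities: the stability number and the bound obtained from all clique inequalities [9]. An NP-hardness proof for separation therefore leaves open whether the strength of a class is within reach of an efficient algorithm.

We answer this question for the 2-partition inequalities of the clique partitioning polytope, assuming that the learning with errors (LWE) problem is hard. The first theorem rules out an efficient separation algorithm for every class of valid inequalities that implies them. The second rules out every efficient method, polyhedral or not, for computing an upper bound that is always as good as theirs. It holds already for unweighted graphs.

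Our starting point is the validity proof of Bandelt, Oosten, Rutten and Spieksma [3, Section 3], which derives these inequalities from the fact that $z(z-1)\ge 0$ for integers $z$. We show that one use of this fact is enough to certify correct decryption in a lattice-based cryptosystem. The secret key determines the two sides of the inequality.

Below we give the definitions, the assumption and the background. Section 2 contains the two theorems and shows how far they can be improved. Section 3 treats three other polytopes.

### 1.1. The problem

A *clique partition* of a graph $G=(V,E)$ is the set of edges lying inside the parts of a partition of $V$ into cliques. The polytope $P(G)$ is the convex hull of the incidence vectors of all clique partitions. For disjoint $S,T\subseteq V$ with $1\le |S|\le |T|$, the *2-partition inequality*, or $(S,T)$*-inequality*, is

$$x(E(S,T))-x(E(S))-x(E(T))\le |S|. \tag{1}$$

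Here $E(S,T)$ is the set of edges between $S$ and $T$, $E(S)$ is the set of edges inside $S$, and $x(D)=\sum_{e\in D}x_e$. The inequality is valid for $P(G)$. For complete graphs it defines a facet whenever $|S|<|T|$ [3,11].

Let $R(G)$ be the set of all $x\in[0,1]^E$ that satisfy every inequality (1), and put

$$\operatorname{opt}(G,w)=\max_{x\in P(G)}w^{\mathrm T}x,\qquad \operatorname{lp}(G,w)=\max_{x\in R(G)}w^{\mathrm T}x .$$

We omit $w$ when all weights are 1. We ask whether some tractable set lies between $P$ and $R$, and whether some tractable function lies between opt and lp.

To state the assumption, let $n\ge5$, let $q$ be the least prime with $q\ge n^2$, and put

$$k=n+1,\qquad m=2k\lceil\log_2q\rceil,\qquad \alpha=\frac1{m\log_2 n}.$$

A *uniform matrix* is a uniformly random $A\in\{0,\dots,q-1\}^{k\times m}$. In an *LWE matrix* the first $n$ rows are uniform, and the last row is given by

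$$A_{kj}\equiv\sum_{i=1}^n s_iA_{ij}+e_j \pmod q .$$

Here $s\in\mathbb Z_q^n$ is uniform. The $e_j$ are independent normal variables with mean 0 and standard deviation $\alpha q/\sqrt{2\pi}$, rounded to the nearest integer.

**LWE assumption.** *No polynomial-time algorithm accepts a uniform matrix with probability $1-o(1)$ and an LWE matrix with probability $o(1)$.*

Algorithms may be randomized throughout. An algorithm for a worst-case problem may err with probability $1/3$, which we tacitly reduce to $o(1)$ by repetition.

The assumption follows from a worst-case hypothesis. Regev [22, Theorem 1.1 and Section 4] proved the following for polynomially bounded primes $q$ with $\alpha q>2\sqrt n$. A distinguishing algorithm as above yields a polynomial-time quantum algorithm that approximates the length of a shortest nonzero vector of every $n$-dimensional lattice within a factor $\tilde O(n/\alpha)$. Our parameters satisfy his condition for large $n$, and the factor is $\tilde O(n^2)$.

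### 1.2. Related literature

Grötschel and Wakabayashi introduced the inequalities (1) and used them as cutting planes [10,11]. For arbitrary graphs in which $S$ is completely joined to $T$, the facet-defining ones are characterized in [3]. Separation is NP-hard when $|S|$ is prescribed [20], and heuristics are used in practice [10,24]. Separation of the related split inequalities of integer quadratic programming is also NP-hard [25]. These results say nothing about larger classes. Passing to a larger class does succeed for the 2-chorded odd cycle inequalities [19] and for certain circulant inequalities of the cut polytope [15].

Unconditional lower bounds are known for the size of linear and semidefinite formulations of the cut and correlation polytopes and of some of their relaxations [2,5,14]. Size bounds do not exclude efficient algorithms. For instance, the matching polytope has no small linear formulation [23].

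The closest earlier work is that of Del Pia [6], who reduces lattice problems, including LWE, to 0/1 programming over polytopes of Chvátal rank one. There the cutting planes are Chvátal–Gomory cuts of an input system. Here they form one fixed family of facets with coefficients $0,\pm1$.

Our reduction uses the two properties on which Regev's cryptosystem rests [22, Section 5]: a uniform key hides the message, and an LWE key permits decryption. The link between public-key cryptography and inseparable pairs of NP sets goes back to Grollmann and Selman [8].

### 1.3. Notation

We write $\chi^S$ for the incidence vector of a vertex set $S$, $\chi^i$ for a unit vector, $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix. A *bipartition* is a clique partition of $K_N$ with at most two parts. The convex hull of the bipartitions is denoted by $P_2(K_N)$, so $P_2(K_N)\subseteq P(K_N)$.

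For a vector $x$ indexed by the edges of $K_N$, let $X$ be the symmetric matrix with unit diagonal and off-diagonal entries $x_{ij}$. If $b=\chi^T-\chi^S$, then the slack of (1) equals $(b^{\mathrm T}Xb-\mathbf 1^{\mathrm T}b)/2$. Hence a point $x\in[0,1]^E$ lies in $R(K_N)$ if and only if

$$b^{\mathrm T}Xb\ge \mathbf 1^{\mathrm T}b\qquad\text{for all } b\in\{0,\pm1\}^V. \tag{2}$$

The cases with $S$ or $T$ empty follow from $x\ge0$, and those with $|S|>|T|$ follow by exchanging the two sets.

## 2. Two hardness theorems

Both theorems come from a single construction, which we describe first.

### 2.1. From congruences to bipartitions

The mechanism can be seen on five vertices.

**Example 2.1.** Let $S=\{o,o'\}$ and $|T|=3$. Put $x_{oo'}=0$, $x_e=1/2$ on $E(S,T)$, and $x_e=1/4$ on $E(T)$. The vector $g=2\chi^T-3\chi^S$ satisfies $Xg=0$. Informally, $x$ claims that exactly $3/2$ vertices of $T$ share a clique with $o$. Since $b=\chi^T-\chi^S$ equals $\frac12\chi^S+\frac12g$, we get $b^{\mathrm T}Xb=1/2<1$. So the $(S,T)$-inequality is violated.

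We shall hide a relation of this kind in the kernel of a large matrix. For $A\in\{0,\dots,q-1\}^{k\times m}$ define

$$c=(0,\dots,0,(q-1)/2)^{\mathrm T},\qquad Z(A)=\{r\in\{0,1\}^m \mid Ar\equiv c \pmod q\}.$$

Call $A$ *spread* if some probability distribution on $Z(A)$ makes $r_1,\dots,r_m$ unbiased and pairwise independent. Call $A$ *decodable* if there are $t\in\{0,\dots,q-1\}^k$ and $e\in\mathbb Z^m$ with

$$t_k=1,\qquad A^{\mathrm T}t\equiv e \pmod q,\qquad \|e\|_1\le q/40 .$$

**Lemma 2.2.** *A uniform matrix is spread with probability $1-o(1)$. An LWE matrix is decodable with probability $1-o(1)$.*

The first part combines the usual hashing argument for subset sums [12] with a correction from approximate to exact independence, in the spirit of [1].

**Proof.** For an LWE matrix take $t\equiv(-s,1)$. The expectation of $\|e\|_1$ is at most $m(\alpha q+1/2)=o(q)$, so Markov's inequality gives the second statement.

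Now let $A$ be uniform, and put $\mu=2^mq^{-k}\ge2^{m/2}$. Two distinct nonzero 0/1 vectors are linearly independent modulo $q$. The events $r\in Z(A)$, for $r\neq0$, are therefore pairwise independent, each with probability $q^{-k}$. Also $0\notin Z(A)$.

For $L\subseteq\{1,\dots,m\}$ let $\psi_L(r)=\prod_{j\in L}(-1)^{r_j}$. The sum of $\psi_L$ over $Z(A)$ has variance at most $\mu$. Its mean is $\mu-q^{-k}$ if $L=\emptyset$, and $-q^{-k}$ otherwise. By Chebyshev's inequality, with probability at least $1-(m+1)^4\mu^{-1/2}=1-o(1)$, all these sums with $|L|\le4$ are within $\mu^{3/4}$ of their means. In that event, for large $n$, the set $Z(A)$ is nonempty and

$$|\langle\psi_L\rangle|\le4\mu^{-1/4}\le \frac1{2m^2}\qquad(1\le|L|\le4),$$

where $\langle\cdot\rangle$ denotes the average over $Z(A)$.

Consider the matrix $\Gamma=(\langle\psi_L\psi_{L'}\rangle)$, indexed by the at most $m^2$ sets of size at most two. We have $\Gamma=I+\Delta$, where every column of $\Delta$ has $\ell_1$-norm at most $1/2$. Let $u$ be the unit vector indexed by $\emptyset$. Then $\gamma=\sum_{j\ge0}(-\Delta)^ju$ satisfies $\Gamma\gamma=u$ and $\|\gamma-u\|_1\le1$.

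It follows that the function $p=\sum_L\gamma_L\psi_L$ is nonnegative, that $\langle p\rangle=1$, and that $\langle p\psi_L\rangle=0$ for $|L|=1,2$. So the probabilities $p(r)/|Z(A)|$ show that $A$ is spread. □

**Lemma 2.3.** *From $A$ one can compute in polynomial time a vertex set $V$ of size $N$, two vertices $o,o'$, a family $F\subseteq\{0,\pm1\}^V$, and a rational vector $x^A$ on the edges of $K_N$, such that*

$$x^A_{oo'}=0,\qquad \mathbf 1^{\mathrm T}f=0\quad\text{and}\quad X^Af=0\quad\text{for all } f\in F, \tag{3}$$

*and the following hold.*

(i) *If $A$ is spread, then $x^A\in P_2(K_N)$.*

(ii) *If $A$ is decodable, then some $b\in\{0,\pm1\}^V$ with $\mathbf 1^{\mathrm T}b=1$ can be written as*

$$b=\rho+\sum_{f\in F}\lambda_ff,\qquad \big\|\rho-\tfrac12\chi^{\{o,o'\}}\big\|_1\le\tfrac1{10},\qquad |\lambda_f|\le N. \tag{4}$$

**Proof.** *The vertices and the family $F$.* We use the following *types*: $o$, $o'$, the indices $j=1,\dots,m$, and the pairs $(i,l)$ with $1\le i\le k$ and $1\le l\le m$. The types $(i,1),\dots,(i,m)$ will count the multiples of $q$ in the $i$th congruence. The set $V$ consists of $B=3kmq$ copies of each type. We identify a type with its first copy, so a vector indexed by types is also a vector on $V$.

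For $i=1,\dots,k$ define $g_i$ on the types by

$$g_i(j)=A_{ij},\qquad g_i(i,l)=-q,\qquad g_i(o)=-c_i,\qquad g_i(o')=qm+c_i-\sum_jA_{ij},$$

with all other entries zero. Then $\mathbf 1^{\mathrm T}g_i=0$ and $\|g_i\|_\infty\le B$.

Let $g$ be any integer vector on the types with $\|g\|_\infty\le B$. Define $\hat g\in\{0,\pm1\}^V$ by placing the sign of $g(a)$ on the first $|g(a)|$ copies of each type $a$, and zero on the others. Call $\chi^{u}-\chi^{a}$ a *copy difference* if $u\ne a$ is a copy of the type $a$. Then $\hat g-g$ is a combination of copy differences with coefficients $0,\pm1$. Let $F$ consist of $\hat g_1,\dots,\hat g_k$ and all copy differences.

*The point $x^A$.* For every $r\in\{0,1\}^m$ put $\kappa_i=(Ar-c)_i/q$, which need not be an integer. Define a vector $v$ on the types by

$$v_o=1,\qquad v_{o'}=0,\qquad v_j=r_j,\qquad v_{(i,l)}=\kappa_i/m .$$

Thus $v^{\mathrm T}g_i=0$. Define a symmetric matrix $M$ on the types by

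$$M_{aa'}=\begin{cases}v_a&\text{if } a=a',\\[2pt] \dfrac{\kappa_i(\kappa_i-1)}{m(m-1)}&\text{if } a=(i,l),\ a'=(i,l'),\ l\ne l',\\[6pt] v_av_{a'}&\text{otherwise.}\end{cases}$$

If $a'$ is $o$, $o'$ or an index $j$, then $M_{aa'}=v_av_{a'}$ for every $a$, because $v_{a'}\in\{0,1\}$. Moreover, $\sum_{l}M_{a,(i,l)}=v_a\kappa_i$ for all $a$ and $i$. The only case to check is $a=(i,l')$, where the sum is $\kappa_i/m+\kappa_i(\kappa_i-1)/m=\kappa_i^2/m$. Consequently $Mg_i=v\,(v^{\mathrm T}g_i)=0$.

Let $X(r)$ be the matrix on $V$ whose entry for a copy of $a$ and a copy of $a'$ is

$$1-v_a-v_{a'}+2M_{aa'} .$$

Its diagonal entries are 1, and its $(o,o')$ entry is 0. Copies of one type have equal columns, so $X(r)$ annihilates the copy differences. It also annihilates each $g_i$, since $\mathbf 1^{\mathrm T}g_i=0$, $v^{\mathrm T}g_i=0$ and $Mg_i=0$. Hence it annihilates all of $F$.

Let $X^A$ be the average of $X(r)$ over $r\in\{0,1\}^m$. Then (3) holds. The entries of $X(r)$ are explicit polynomials of degree at most two in $r$, so $X^A$ can be computed in polynomial time.

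*Proof of* (i). If $r\in Z(A)$, then each $\kappa_i$ is an integer between 0 and $m$. Define a random 0/1 vector $y$ on the types as follows. Put $y_o=1$, $y_{o'}=0$ and $y_j=r_j$. Independently for each $i$, give the value 1 to a uniformly chosen set of exactly $\kappa_i$ of the types $(i,l)$. The mean of $y_ay_{a'}$ is then $M_{aa'}$ for all $a,a'$.

Split $V$ into two parts according to the value of $y$ on the type of each vertex. The matrix of this bipartition has entries $1-y_a-y_{a'}+2y_ay_{a'}$, and its mean is $X(r)$. So $X(r)$ represents a point of $P_2(K_N)$.

A polynomial of degree at most two has the same mean under all unbiased, pairwise independent distributions. If $A$ is spread, $X^A$ is therefore a convex combination of the matrices $X(r)$ with $r\in Z(A)$.

*Proof of* (ii). Write $A^{\mathrm T}t=e+qh$ with $h\in\mathbb Z^m$. Then $|h_j|\le kq$. Define an integer vector $\beta$ on the types by

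$$\beta(j)=h_j,\qquad\beta(i,l)=-t_i,\qquad\beta(o)=0,$$

and choose $\beta(o')$ so that $\mathbf 1^{\mathrm T}\beta=1$. Then $\|\beta\|_\infty\le 1+2kmq\le B$. Put

$$b=\hat\beta,\qquad \rho=\beta-\sum_i\frac{t_i}{q}\,g_i .$$

Using $t^{\mathrm T}c=(q-1)/2$ and $\mathbf 1^{\mathrm T}\rho=1$, we find

$$\rho(j)=-\frac{e_j}q,\qquad \rho(i,l)=0,\qquad \rho(o)=\frac12-\frac1{2q},\qquad \rho(o')=\frac12+\frac1{2q}+\frac1q\sum_je_j .$$

The $\ell_1$-distance from $\rho$ to $\frac12\chi^{\{o,o'\}}$ is thus at most $(2\|e\|_1+1)/q\le1/10$. Finally,

$$b-\rho=\sum_i\frac{t_i}q\,\hat g_i+(\hat\beta-\beta)-\sum_i\frac{t_i}q\,(\hat g_i-g_i).$$

This is a combination of members of $F$ with coefficients of absolute value at most $k+1\le N$. □

We record one estimate for later use. If all entries of $x$ lie in $[0,1]$ and $\rho$ is as in (4), then

$$\rho^{\mathrm T}X\rho\le\frac{1+x_{oo'}}2+\frac2{10}+\frac1{100}\le\frac34+\frac{x_{oo'}}2 . \tag{5}$$

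### 2.2. No larger class can be separated

The first theorem says that points of the polytope cannot be told from points that violate a 2-partition inequality by a wide margin.

**Theorem 2.4.** *Under the LWE assumption, for every fixed $0<\delta<1$, there is no polynomial-time algorithm which, given a rational point $x\in[0,1]^{E(K_N)}$,*

(i) *accepts if $x\in P(K_N)$, and*

(ii) *rejects if $x$ violates a facet-defining 2-partition inequality by at least $N^{1-\delta}$.*

**Proof.** Suppose that such an algorithm exists. Given $A$, compute the point $x^A$ of Lemma 2.3, on $N$ vertices. Reject $A$ if some entry of $x^A$ lies outside $[0,1]$. By Lemma 2.3(i), this does not happen when $A$ is spread.

If $A$ is decodable and has not been rejected, then (3), (4) and (5) give

$$b^{\mathrm T}X^Ab=\rho^{\mathrm T}X^A\rho\le\frac34,\qquad \mathbf 1^{\mathrm T}b=1. \tag{6}$$

Write $b=\chi^T-\chi^S$, so that $|T|=|S|+1$. The set $S$ is nonempty, since a unit vector $b$ would give $b^{\mathrm T}X^Ab=1$. Thus $x^A$ violates the $(S,T)$-inequality by at least $1/8$.

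Now take $L=N^{\lceil2/\delta\rceil}$ disjoint copies of $V$. Let $x$ agree with $x^A$ on each copy and be zero between different copies. If $A$ is spread, then $x\in P(K_{LN})$, because we can use the same random bipartition within each copy.

If $A$ is decodable, let $S^*$ and $T^*$ be the unions of the copies of $S$ and of $T$. The $(S^*,T^*)$-inequality defines a facet, since $1\le|S^*|<|T^*|$. It is violated by at least

$$L/8\ge L/N\ge(LN)^{1-\delta}.$$

Running the supposed algorithm on $x$ therefore accepts spread matrices and rejects decodable ones. By Lemma 2.2, this contradicts the LWE assumption. □

**Corollary 2.5.** *Under the LWE assumption, no family of sets $Q_N$ with $P(K_N)\subseteq Q_N\subseteq R(K_N)$ has a polynomial-time membership test. In particular, no class of valid inequalities for $P(K_N)$ that contains or implies the 2-partition inequalities can be separated in polynomial time.*

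**Proof.** A membership test satisfies (i) and (ii) of Theorem 2.4. A separation algorithm is a membership test for the set of points of the unit cube that satisfy the class. □

For example, the corollary applies when the inequalities (1) are supplemented by the composite inequalities of [3, Example 3.2], or by any other valid inequalities.

### 2.3. No efficient bound is as strong

An upper bound need not come from a relaxation, so Corollary 2.5 does not yet exclude an analogue of the theta function. The second theorem does.

**Theorem 2.6.** *Under the LWE assumption, no polynomial-time algorithm computes, for every graph $G=(V,E)$, a number $\vartheta(G)$ with*

$$\operatorname{opt}(G)\le\vartheta(G)\le\operatorname{lp}(G)+|V|/7 .$$

We first treat weighted complete graphs. The following lemma shows that, within $R(K_N)$, a linear objective function can force a vector to lie close to the kernel of $X$.

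**Lemma 2.7.** *If $x\in R(K_N)$, $f\in\{0,\pm1\}^V$ and $\mathbf 1^{\mathrm T}f=0$, then $\|Xf\|_1\le N f^{\mathrm T}Xf$.*

**Proof.** Put $\omega=f^{\mathrm T}Xf$, which is nonnegative by (2). Take a vertex $i$ and a sign $\sigma\in\{\pm1\}$ with $\sigma f_i\ge0$. The vector $\chi^i-\sigma f$ has entries $0,\pm1$ and sum 1. Applying (2) to it gives $\sigma(Xf)_i\le\omega/2$.

If $f_i=0$, both signs are allowed, so $|(Xf)_i|\le\omega/2$. On the support of $f$, the numbers $f_i(Xf)_i$ are at most $\omega/2$ and have sum $\omega\ge0$. The sum of their absolute values is thus at most twice the sum of their positive parts, and hence at most $\omega$ times the size of the support. □

**Lemma 2.8.** *From $A$ one can compute in polynomial time integer weights $w$ on $K_N$ and an integer $W$, all polynomially bounded in $n$, such that:*

(i) *if $A$ is spread, then some bipartition has weight $W$;*

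(ii) *if $A$ is decodable, then $\operatorname{lp}(K_N,w)\le W-1$.*

**Proof.** The function

$$\varphi(x)=x_{oo'}+\sum_{f\in F}f^{\mathrm T}Xf$$

is affine with integer coefficients, and each of its terms is nonnegative on $R(K_N)$. Define $w$ and $W$ by the identity $W-w^{\mathrm T}x=8N^2\varphi(x)$.

By (3), $\varphi(x^A)=0$. If $A$ is spread, then $x^A$ is a convex combination of bipartitions, so $\varphi$ vanishes on one of them. This proves (i).

Let $A$ be decodable, let $x\in R(K_N)$, and take $b$ and $\rho$ from (4). Since $\|b+\rho\|_\infty\le2$, Lemma 2.7 yields

$$b^{\mathrm T}Xb-\rho^{\mathrm T}X\rho=(b+\rho)^{\mathrm T}\sum_{f\in F}\lambda_fXf\le2N^2\sum_{f\in F}f^{\mathrm T}Xf .$$

Together with (2) and (5), this gives $1\le b^{\mathrm T}Xb\le3/4+2N^2\varphi(x)$. Hence $8N^2\varphi(x)\ge1$. □

**Proof of Theorem 2.6.** Take $w$ and $W$ from Lemma 2.8, and number the vertices $1,\dots,N$. We replace the weights by missing edges.

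For each pair $i<j$ with $w_{ij}>0$, create $w_{ij}$ *positive gadgets*, each consisting of one new vertex $u$. For each pair $i<j$ with $w_{ij}<0$, create $|w_{ij}|$ *negative gadgets*, each consisting of two new vertices $u,u'$. Let $w^+$ and $w^-$ be the total numbers of positive and negative gadgets.

Charge each positive gadget to both $i$ and $j$, and each negative gadget to $j$ only. Replace each vertex $i$ by a set $C_i$ whose size is one more than the number of gadgets charged to $i$. Thus $\sum_i|C_i|=N+2w^++w^-$.

Let $H$ be the graph on the sets $C_i$ and the gadget vertices in which all pairs are adjacent, with these exceptions:

- in a positive gadget for $i<j$, the vertex $u$ has no neighbour in $C_i\cup C_j$;
- in a negative gadget for $i<j$, the vertex $u$ has no neighbour in $C_i$, the vertex $u'$ has none in $C_j$, and $u$ is not adjacent to $u'$.

Put $D=|V(H)|^2$. Obtain $G$ from $H$ by adding two disjoint cliques $U$ and $U'$ of size $D$. Both are completely joined to $H$, and there are no edges between them. The graph $G$ has polynomial size. Set

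$$\Lambda=N+2w^++3w^-+W,\qquad \theta=D(D-1)+D\Lambda .$$

*Case 1: $A$ is spread.* Let $x$ be a bipartition of $K_N$ of weight $W$. Put the sets $C_i$ of one part together with $U$, and those of the other part together with $U'$.

In a positive gadget with $x_{ij}=1$, place $u$ on the side opposite to $C_i$. In a negative gadget, place $u$ opposite to $C_i$, and if $x_{ij}=0$, also place $u'$ opposite to $C_j$. All remaining vertices stay singletons.

Both sides are cliques of $G$. A positive gadget contributes $x_{ij}$ vertices to them, and a negative gadget contributes $2-x_{ij}$. Altogether the two sides contain $N+2w^++3w^-+w^{\mathrm T}x=\Lambda$ vertices of $H$. Hence $\operatorname{opt}(G)\ge\theta$.

*Case 2: $A$ is decodable.* Let $x\in R(G)$. Choose $s\in U$ and $s'\in U'$ so that each maximizes, within its clique, the sum of $x$ over its edges to $H$. Put $p(v)=x_{sv}+x_{s'v}$ for $v\in V(H)$. As $H$ has at most $D/2$ edges,

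$$x(E(G))\le D(D-1)+D\sum_{v\in V(H)}p(v)+D/2 . \tag{7}$$

The $(\{v\},\{s,s'\})$-inequality gives $p(v)\le1$. In each $C_i$ choose a vertex that maximizes $p$, and call it $i$. These vertices form a clique, and the restriction $\bar x$ of $x$ to this clique lies in $R(K_N)$.

For a positive gadget, the $(\{s,s'\},\{u,i,j\})$-inequality reads

$$p(u)+p(i)+p(j)\le2+x_{ij}.$$

For a negative gadget, the $(\{s,s'\},\{u,u',j\})$-inequality and the $(\{j\},\{u,i\})$-inequality give

$$p(u)+p(u')+p(j)\le2+x_{uj}\le3-x_{ij}.$$

Add these inequalities over all gadgets, together with $p(i)\le1$ for $i=1,\dots,N$. On the left, $p(i)$ occurs exactly $|C_i|$ times. By the choice of $i$ and Lemma 2.8(ii),

$$\sum_{v\in V(H)}p(v)\le N+2w^++3w^-+w^{\mathrm T}\bar x\le\Lambda-1 .$$

Now (7) gives $\operatorname{lp}(G)\le\theta-D/2$.

Since $G$ has at most $3D$ vertices, we have $\vartheta(G)\ge\theta$ in Case 1 and $\vartheta(G)<\theta$ in Case 2. By Lemma 2.2, computing $\vartheta$ in polynomial time would contradict the LWE assumption. □

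### 2.4. Limits of the two theorems

The margin $N^{1-\delta}$ in Theorem 2.4 cannot be raised beyond $N/2$. For a clique partition with parts $C$, the matrix $X=\sum_C\chi^C(\chi^C)^{\mathrm T}$ is positive semidefinite. Conversely, if $X$ is positive semidefinite, then every violation $(\mathbf 1^{\mathrm T}b-b^{\mathrm T}Xb)/2$ is at most $N/2$. So testing semidefiniteness accepts $P(K_N)$ and rejects all points with a larger violation.

On complete graphs, the 2-partition bound can be matched up to any fixed fraction of the total absolute weight. Under our assumption, a polynomially small fraction is impossible.

**Proposition 2.9.** *Consider the task of computing, for rational weights $w$ on $K_N$, a number $\vartheta$ with*

$$\operatorname{opt}(K_N,w)\le\vartheta\le\operatorname{lp}(K_N,w)+\varepsilon\|w\|_1 .$$

*For each fixed $0<\varepsilon<1$ this can be done in polynomial time. Under the LWE assumption, it cannot be done in polynomial time with $\varepsilon=N^{-\delta}$ for any fixed $\delta>0$.*

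**Proof.** Let $Q\supseteq P(K_N)$ consist of the points of the unit cube for which $X$ is positive semidefinite and (2) holds for all $b$ with at most $\varepsilon^{-2}$ nonzero entries. For $x\in Q$ put $x'=(1-\varepsilon)x+\frac\varepsilon2\mathbf 1$. We claim that $x'\in R(K_N)$.

The point $\frac12\mathbf 1$ lies in $P(K_N)$, so $x'$ satisfies (2) for vectors $b$ with at most $\varepsilon^{-2}$ nonzero entries. For any other $b$, with $\sigma=\mathbf 1^{\mathrm T}b$,

$$b^{\mathrm T}X'b\ge\frac\varepsilon2\, b^{\mathrm T}(I+J)b\ge\frac12\Big(\frac1\varepsilon+\varepsilon\sigma^2\Big)\ge\sigma .$$

This proves the claim. Since $\|x-x'\|_\infty\le\varepsilon/2$, the maximum of $w^{\mathrm T}x$ over $Q$ is at most $\operatorname{lp}(K_N,w)+\frac\varepsilon2\|w\|_1$. The ellipsoid method [9] approximates this maximum from above to within $\frac\varepsilon2\|w\|_1$ in polynomial time.

For the second statement, take the weights of Lemma 2.8. Add polynomially many vertices, with zero weights on their edges, until $N^{-\delta}\|w\|_1<1$. Both conclusions of the lemma persist, so the test $\vartheta\ge W$ tells spread matrices from decodable ones. □

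One would like to replace the LWE assumption by $\mathrm P\ne\mathrm{NP}$. A standard argument (compare [13]) shows that no many-one reduction can achieve this unless $\mathrm{NP}=\mathrm{coNP}$, because both alternatives in Theorem 2.4 have short certificates. Membership in $P(K_N)$ is certified by a convex combination of at most $\binom N2+1$ clique partitions, and a violation is certified by the pair $(S,T)$. Likewise, $\operatorname{opt}(G)\ge\theta$ is certified by a clique partition, and $\operatorname{lp}(G)<\theta$ by a basic dual solution.

Our proofs allow both $S$ and $T$ to be large. They leave open whether some tractable relaxation implies all the inequalities with $|S|=1$.

## 3. Odd clique, hypermetric and fence inequalities

Lemmas 2.3(i) and 2.8(i) involve only bipartitions. This lets us transfer the results to other polytopes.

The *cut polytope* is the image of $P_2(K_N)$ under $d=\mathbf 1-x$. Its *odd clique inequalities*, taken with all their switchings [4,7], are

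$$\sum_{i<j}b_ib_jd_{ij}\le\frac{(\mathbf 1^{\mathrm T}b)^2-1}4\qquad(b\in\{0,\pm1\}^V,\ \mathbf 1^{\mathrm T}b\text{ odd}). \tag{8}$$

Those with $\mathbf 1^{\mathrm T}b=1$ are the *pure hypermetric inequalities*. For a graph $G$, let $\operatorname{mc}(G)$ be the size of a maximum cut. Let $\operatorname{oc}(G)$ be the maximum of $d(E(G))$ over all vectors $d$, indexed by the pairs of vertices, that have entries in $[0,1]$ and satisfy (8).

The *Boolean quadric polytope* is the convex hull of the 0/1 vectors $(z_a,z_{aa'})$ with $z_{aa'}=z_az_{a'}$. For a set $C$ of indices and a positive integer $\tau$, its *clique inequality* [21] is

$$\tau\sum_{a\in C}z_a-\sum_{\{a,a'\}\subseteq C}z_{aa'}\le\frac{\tau(\tau+1)}2 . \tag{9}$$

The *linear ordering polytope* is the convex hull of the incidence vectors $\ell$ of linear orders, where $\ell(u,v)=1$ if $u$ precedes $v$. For distinct elements $u_a,v_a$ $(a\in C)$, its *reinforced fence inequality* [16] can be written as

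$$\tau\sum_{a\in C}\ell(u_a,v_a)-\sum_{a,a'\in C,\ a\ne a'}\ell(u_a,v_{a'})\le\frac{\tau(\tau+1)}2 . \tag{10}$$

**Theorem 3.1.** *Under the LWE assumption the following hold.*

(i) *No polynomial-time algorithm computes, for every graph $G$, a number between $\operatorname{mc}(G)$ and $\operatorname{oc}(G)+1/2$.*

(ii) *For each of the following pairs, no polynomial-time algorithm accepts all rational points of the polytope and rejects all rational points that violate an inequality of the class:*

- *the cut polytope and the pure hypermetric inequalities;*
- *the Boolean quadric polytope and the clique inequalities;*
- *the linear ordering polytope and the reinforced fence inequalities.*

*Hence no class of valid inequalities that implies one of these three classes can be separated in polynomial time.*

**Proof.** Put $x=\mathbf 1-d$ and $Y=2X-J$. Then (8) says that $b^{\mathrm T}Yb\ge1$.

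(i) We first show that (8) and $0\le d\le\mathbf 1$ imply $x\in R(K_N)$. For $b\in\{0,\pm1\}^V$ with $\sigma=\mathbf 1^{\mathrm T}b$,

$$2(b^{\mathrm T}Xb-\sigma)=b^{\mathrm T}Yb+(\sigma-1)^2-1 .$$

If $\sigma$ is odd, this is nonnegative by (8). If $\sigma$ is even, it suffices to show that $b^{\mathrm T}Yb\ge0$. Let $\nu$ be the size of the support of $b$, which is then even. For $\nu\le2$, use $|Y_{ij}|\le1$. For $\nu\ge4$, add (8) for the $\nu$ vectors $b-b_i\chi^i$ with $b_i\ne0$. The result is $(\nu-2)\,b^{\mathrm T}Yb+\nu\ge\nu$, as required.

Now take $w$ and $W$ from Lemma 2.8. Build $G$ by joining $i$ and $j$ with $w_{ij}$ paths of length two if $w_{ij}>0$, and with $|w_{ij}|$ paths of length three if $w_{ij}<0$. All inner vertices of these paths are new. Let $w^+$ and $w^-$ count the paths of the two kinds.

The inequalities (8) with three nonzero entries are the triangle inequalities of the cut polytope. They give

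$$d_{iu}+d_{uj}\le2-d_{ij}=1+x_{ij},$$

$$d_{iu}+d_{uu'}+d_{u'j}\le2-d_{iu'}+d_{u'j}\le2+d_{ij}=3-x_{ij}.$$

Every bipartition of the original vertices extends to a cut that attains all these bounds. So $\operatorname{mc}(G)\ge w^++3w^-+W$ if $A$ is spread, while $\operatorname{oc}(G)\le w^++3w^-+W-1$ if $A$ is decodable. Lemma 2.2 completes the proof of (i).

(ii) As before, reject $A$ if $x^A$ lies outside the unit cube. For each pair we compute from $x=x^A$ a point that lies in the polytope if $A$ is spread, and violates the class if $A$ is decodable. In the decodable case, (6) provides $b$ with $\mathbf 1^{\mathrm T}b=1$ and $b^{\mathrm T}Yb\le1/2$. So for the cut polytope the point $d=\mathbf 1-x$ will do.

For the Boolean quadric polytope, use the index set $V\times\{\pm1\}$, and put

$$z_{(i,\sigma)}=\frac12,\qquad z_{(i,\sigma)(j,\sigma')}=\frac{1+\sigma\sigma'Y_{ij}}4 .$$

This depends affinely on $x$. Suppose that $x$ is the bipartition given by $\xi\in\{\pm1\}^V$. Then $z$ is the midpoint of the two vertices defined by $z_{(i,\sigma)}=(1+\sigma\xi_i)/2$ and by $z_{(i,\sigma)}=(1-\sigma\xi_i)/2$. So $P_2(K_N)$ is mapped into the polytope. In the decodable case, take $C=\{(i,b_i)\mid b_i\ne0\}$ and $\tau=(|C|-1)/2$. The left-hand side of (9) then equals

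$$\frac{\tau(2\tau+1)}2-\frac{4\tau^2-1+b^{\mathrm T}Yb}8=\frac{\tau(\tau+1)}2+\frac{1-b^{\mathrm T}Yb}8,$$

so (9) is violated.

For the linear ordering polytope we use an embedding of the kind given by Maksimenko [18]. Fix an order of the indices $a$. Given a 0/1 vector $z$, list first the $v_a$ with $z_a=0$, then the consecutive pairs $u_a,v_a$ with $z_a=1$, and finally the $u_a$ with $z_a=0$. Within each of the three groups, follow the order of the indices. In the resulting linear order $\ell(u_a,v_a)=z_a$, and for $a<a'$,

$$\ell(u_a,v_{a'})=z_{aa'},\qquad \ell(u_{a'},v_a)=0,$$

$$\ell(u_a,u_{a'})=1-z_{a'}+z_{aa'},\qquad \ell(v_a,v_{a'})=1-z_a+z_{aa'} .$$

Together with $\ell(u,v)+\ell(v,u)=1$, these formulas define an affine map that takes the Boolean quadric polytope into the linear ordering polytope. Substituting them into (10) gives (9). Hence the image of the point $z$ constructed above has the required properties. □
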